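\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}

\begin{document}

\title[Limits of the Representations of MFVI]{On the Limits of the Representations of Mean-Field Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For strongly log-concave posteriors, Ghosh, Lu, Nowicki and Zhang describe mean-field variational inference (MFVI) by a gradient flow, a Fokker--Planck system and a McKean--Vlasov diffusion. They use uniqueness to identify the limit of a coordinatewise JKO scheme. We determine how far convexity can be relaxed before uniqueness is lost. A lower bound on the Hessian of the potential $V$ guarantees uniqueness if and only if the bound does not tend to $-\infty$. However slowly it does so, there is a smooth example in the plane with two flows and a scheme that has no limit. Without any convexity, a regular growth bound $|\nabla V(\theta)|\le CG(|\theta|)$ guarantees uniqueness if and only if $\int^\infty dr/(G(r)\sqrt{\log r})=\infty$, and the scheme then converges. In particular, the Jordan--Kinderlehrer--Otto theorem does not extend to MFVI under its own hypotheses. Uniqueness can also fail for a smooth bounded likelihood when the flow starts from a standard Gaussian prior.
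\end{abstract}

\maketitle

\section{Introduction}

A prior and a likelihood determine a posterior density proportional to $e^{-V(\theta)}$, $\theta\in\R^d$. The posterior minimizes the free energy
\[
J(\rho)=\int V\,d\rho+\int\rho\log\rho .
\]
\emph{Mean-field variational inference (MFVI)} minimizes $J$ over product measures only.

For the unconstrained problem, Jordan, Kinderlehrer and Otto \cite{jko} showed that an implicit Euler scheme in Wasserstein space converges to the unique solution of the Fokker--Planck equation. They assume that $V\ge0$ is smooth and that $|\nabla V|\le C(1+V)$. No convexity is needed. Ghosh, Lu, Nowicki and Zhang \cite{glnz} develop the corresponding picture for MFVI: a coordinatewise scheme, a gradient flow on the product Wasserstein space, a quasilinear parabolic system, and a McKean--Vlasov equation. Their Theorem~1 and Corollary~1 assume that $V$ is $\lambda$-convex with $\lambda>0$. Convexity is used to obtain uniqueness, and uniqueness identifies the limit of the scheme.

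Since $V$ is rarely convex in applications, one would like to remove this difference between the two pictures. We show that it cannot be removed, and find exactly how much of it remains. The obstruction is specific to the mean-field equations: a very small amount of remote mass in one marginal can act on the bulk of another.

\textbf{Contributions:} Both thresholds below refer to the initial laws considered in \cite{jko,glnz}, which have finite second moment and finite free energy.
\begin{itemize}
\item Theorem~\ref{thm:curv} shows that $\nabla^2V(\theta)\succeq(1-\kappa(|\theta|))I$ guarantees uniqueness exactly when $\kappa$ is bounded. For every unbounded $\kappa$ we construct a smooth example with two flows, for which the scheme of \cite{glnz} does not converge as the step size tends to zero.
\item Theorem~\ref{thm:growth} gives an exact integral test on the growth of $\nabla V$, with no condition on second derivatives. For example, the bound
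\[
|\nabla V(\theta)|\le C|\theta|\,(\log|\theta|)^{1/2}(\log\log|\theta|)^{b}\quad\text{for large }|\theta|
\]
gives existence, uniqueness and convergence of the scheme if $b\le1$. If $b>1$, it allows a continuum of flows from one initial law. These examples satisfy the hypotheses of \cite{jko}.
\item Corollary~\ref{cor:gauss} gives a continuum of flows started from a standard Gaussian prior.
\end{itemize}
All flows in the examples satisfy the energy identity, so energy dissipation does not select among them.

\textbf{Prior Work:} The closest positive result is due to Lacker \cite{lacker}. For Lipschitz $\nabla V$, he proves that the McKean--Vlasov equation is well posed and is the limit of the JKO scheme that updates all marginals jointly. He remarks that the Lipschitz assumption can probably be relaxed. Long-time convergence of coordinatewise algorithms under convexity is studied in \cite{al,ycy}, and stability of particle approximations beyond strong convexity in \cite{nv}.

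For general McKean--Vlasov equations, \cite{mrs,ms} prove uniqueness in weighted total variation under Lyapunov conditions, and \cite{han} treats kernels of linear growth with sub-Gaussian initial laws. Our uniqueness proof follows the Girsanov approach of \cite{ms,han}, using the Hellinger calculus of \cite{js} and an Osgood-type iteration. It covers superlinear drifts with two moments and no Lyapunov condition. Scheutzow \cite{sch} showed that local Lipschitz continuity does not give uniqueness for law-dependent equations, and the idea of feedback from remote mass goes back to his examples. Recent counterexamples use H\"older diffusion coefficients \cite{bnp} or singular drifts \cite{lu}. We know of no earlier example for MFVI, where the noise is nondegenerate and all drifts derive from one potential that is bounded below.

Two ingredients are adaptations of standard arguments. Theorem~\ref{thm:curv}(a) is the contraction argument of \cite[Theorem 11.1.4]{ags} invoked in \cite{glnz}, included to complete the dichotomy. The divergence of the scheme exploits the known fact that $\Gamma$-limits and small-step limits need not commute \cite{braides}.

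\textbf{Organization:} Sec.~\ref{sec:form} defines the scheme and the flow, and gives a method for constructing flows in the plane. Sec.~\ref{sec:curv} treats curvature bounds, and Sec.~\ref{sec:growth} treats growth bounds. Appendix~\ref{app:back} lists the standard facts we use. Appendix~\ref{app:proofs} contains the proofs deferred from the text.

\section{MFVI Formulation}\label{sec:form}

A \emph{potential} is a function $V\in C^1(\R^d)$ with $V\ge0$ and $\int e^{-V}<\infty$. Let $\Q$ be the set of product measures $\rho=\rho_1\otimes\dots\otimes\rho_d$ with finite second moment, and write $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$. A law $\rho^0\in\Q$ is \emph{admissible} if $J(\rho^0)<\infty$. We identify measures with their densities and write $\gamma$ for the standard Gaussian law on $\R$. The constants $c,C>0$ may change from line to line.

The scheme of \cite{glnz} with step $h>0$ updates the marginals $i=1,\dots,d$ in turn:
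\begin{equation}\label{eq:scheme}
\rho_i^k=\operatorname*{argmin}_{\mu}\Big\{\frac{W_2^2(\mu,\rho_i^{k-1})}{2h}
+J\Big(\bigotimes_{j<i}\rho_j^k\otimes\mu\otimes\bigotimes_{j>i}\rho_j^{k-1}\Big)\Big\}.
\end{equation}
For admissible $\rho^0$, the minimizer exists by lower semicontinuity and is unique by strict convexity of the entropy. Put $\rho^h(t)=\rho^{\lfloor t/h\rfloor}$. The associated PDE and SDE are
\begin{gather}
\partial_t\rho_i=\partial_i(\Psi_i'\rho_i)+\partial_i^2\rho_i,\qquad
\Psi_i'(t,\theta_i)=\int\partial_iV\,d\rho_{-i}(t),\label{eq:pde}\\
dX_i=-\Psi_i'(t,X_i)\,dt+\sqrt2\,dW_i,\qquad \operatorname{law}(X_i(t))=\rho_i(t).\label{eq:sde}
\end{gather}

\begin{definition}[{\bf Flow}]
A flow on $[0,T]$ is a curve $\rho\in AC^2([0,T];(\Q,W_2))$ that satisfies $\int_0^T\!\int|\nabla V|\,d\rho\,dt<\infty$ and solves \eqref{eq:pde} in the sense of distributions.
\end{definition}

Each marginal of a flow has a velocity $v_i\in L^2(d\rho_i\,dt)$; see (F1) in Appendix~\ref{app:back}. Comparing the continuity equation with \eqref{eq:pde} shows that $\partial_i\rho_i+(\Psi_i'+v_i)\rho_i$ is constant in space. Integrability forces the constant to be zero. Thus
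\begin{equation}\label{eq:vel}
v_i\rho_i=-\partial_i\rho_i-\Psi_i'\rho_i\qquad\text{for a.e. }t,
\end{equation}
that is, the velocity is minus the formal Wasserstein gradient of $J$ on $\Q$. The \emph{energy identity} is
\begin{equation}\label{eq:energy}
J(\rho(t))+\sum_i\int_0^t\!\!\int v_i^2\,d\rho_i\,ds=J(\rho(0)),\qquad 0\le t\le T.
\end{equation}

\subsection{Constructing flows in the plane}
In all examples $d=2$ and $\theta=(x,y)$.

\begin{asm}\label{asm}
We have $T\le1/100$ and $V=x^2/2+g(y)+F(x,y)$, where $g,F\ge0$ are smooth and $g''\ge1$. The initial law is $\mu_0\otimes\pi$, where $\KL(\mu_0\|\gamma)<\infty$ and $\pi\propto e^{-g}$. There are numbers $0<r_n^-<r_n^+<r_{n+1}^-$ tending to infinity, and $D_n,p_n\ge0$, such that:
\begin{itemize}
\item $\partial_xF=0$ whenever $r_n^-\le|x|\le r_n^+$;
\item $F/(1+|y|)$, $|\partial_xF|$, $|\partial_x^2F|$, $|\partial_yF|$ and $|\partial_y^2F|$ are at most
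\[
D(|x|):=C+\sum_{n:\,r_n^+<|x|}D_n;
\]
\item $p_n\ge\mu_0(|x|\ge r_n^-)+2e^{-(r_n^+-r_n^-)^2/(16T)}$ and $\sum_n(1+D_n)p_n<\infty$.
\end{itemize}
\end{asm}

Fix independent $X_0\sim\mu_0$, $Y_0\sim\pi$ and Brownian motions $W,W'$. Given a narrowly continuous curve $\nu=(\nu_t)_{t\le T}$ of probability measures, solve in turn
\begin{align}
dX&=(-X+\beta_1(t,X))\,dt+\sqrt2\,dW,&\beta_1(t,x)&=-\int\partial_xF(x,y)\,d\nu_t(y),\label{eq:X}\\
dY&=(-g'(Y)+\beta_2(t,Y))\,dt+\sqrt2\,dW',&\beta_2(t,y)&=-\E\,\partial_yF(X_t,y).\label{eq:Y}
\end{align}
Let $\mathcal S(\nu)$ be the curve of laws of $Y$. We give curves the uniform bounded-Lipschitz metric. The following lemma is proved in Sec.~\ref{pf:fixed}.

\begin{lemma}\label{lem:fixed}
Under Assumption~\ref{asm}, the law $\mu_0\otimes\pi$ is admissible, $\mathcal S$ is well defined, and
\begin{equation}\label{eq:tail}
\mathbb P\big(\sup\nolimits_{t\le T}|X_t|>r_n^+\big)\le p_n.
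\end{equation}
The bound \eqref{eq:tail} holds for any locally Lipschitz drift that equals $-x$ on all the sets $r_n^-\le|x|\le r_n^+$.

If a nonempty closed convex set $\K$ of curves satisfies $\mathcal S(\K)\subset\K$, then $\mathcal S$ has a fixed point $\nu\in\K$. The corresponding $(X,Y)$ is a strong solution of \eqref{eq:sde}, and its law is a flow satisfying \eqref{eq:energy}.
\end{lemma}

Both constructions use a fixed smooth function $\alpha$ with $0\le\alpha'\le1/4$ and
\[
\alpha=0\text{ on }(-\infty,-3],\qquad \alpha(s)=\tfrac12+\tfrac s4\text{ on }[-1,1],\qquad\alpha=1\text{ on }[3,\infty).
\]

\section{MFVI: The Limit of the Convexity Assumption}\label{sec:curv}

\begin{theorem}\label{thm:curv}
Let $\kappa:[0,\infty)\to[0,\infty)$ be nondecreasing, and consider smooth potentials with
\begin{equation}\label{eq:hess}
\nabla^2V(\theta)\succeq(1-\kappa(|\theta|))\,I.
\end{equation}
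\begin{enumerate}
\item[(a)] If $\kappa$ is bounded, at most one flow starts from each initial law.
\item[(b)] If $\kappa$ is unbounded, there are such a potential on $\R^2$, an admissible $\rho^0$ with a smooth bounded density, and $T>0$ with the following properties. Two different flows on $[0,T]$ start from $\rho^0$, and both satisfy \eqref{eq:energy}. Moreover, $\rho^h(T)$ does not converge narrowly as $h\downarrow0$.
\end{enumerate}
\end{theorem}

Part (a) is proved in Sec.~\ref{pf:contr}. For (b), we place small packets of $x$-mass at remote sites. A weak asymmetry of the $y$-marginal displaces the $n$th packet within time $16^{-n}$, and the packet then reinforces the asymmetry with a force of order $2^{-n}$. At time $t$ the total force is at least of order $t^{1/4}$, which sustains an asymmetry of either sign.

\subsection{The potential}
Fix smooth functions on $\R$ as follows:
\begin{itemize}
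\item $\Phi$ is convex, $\Phi=0$ on $(-\infty,1]$, $\Phi(2)\ge1$, $\Phi''\ge1$ on $[2,3]$, and $\Phi''=0$ on $[4,\infty)$;
\item $\zeta$ has values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$;
\item $B\not\equiv0$ is odd and supported in $\{2\le|y|\le3\}$, with $|B|,|B'|,|B''|\le1/2$;
\item $\varphi$ is an even probability density supported in $[-1,1]$.
\end{itemize}
Call a constant \emph{absolute} if it depends only on these functions and on $\alpha$. Put $t_n=16^{-n}$ and $\ell_0=1$. The parameters are increasing sequences $(L_n)$ and $(\ell_n)$ with
\begin{equation}\label{eq:param}
L_n\ge32\,t_n^{-3},\qquad\ell_n\ge\max(L_n,100\ell_{n-1}),\qquad\kappa(\ell_n)\ge C_0L_n^2,
\end{equation}
where $C_0$ is an absolute constant determined below. Since $\kappa$ is unbounded, a suitable $\ell_n$ exists for any $L_n$. Define
\[
H_n=L_n\ell_n^2,\qquad m_n=\frac{2^{-n}}{H_n/2+\sum_{j<n}H_j},\qquad
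a_n(x)=\alpha\Big(\frac x{\ell_n}-8\Big)-\alpha\Big(-\frac x{\ell_n}-8\Big).
\]
Then $2^{-n}\le H_nm_n\le2^{1-n}$, and $a_n$ is odd and nondecreasing. For $N\in\{1,2,\dots,\infty\}$ let
\begin{align*}
V_N&=\frac{x^2+y^2}2+\Phi(|y|)+\frac{1-B(y)}3
+\sum_{n\le N}H_n\Big[\Phi\big(|y|-L_n\zeta(x/\ell_n)\big)-a_n(x)B(y)\Big],\\
g_N&=\frac{y^2}2+\Phi(|y|)+\sum_{n\le N}H_n\Phi(|y|-L_n),\\
\mu_0^N&=\Big(1-\sum_{n\le N}m_n\Big)\varphi+\sum_{n\le N}m_n\,\varphi\big(\cdot-(-1)^n8\ell_n\big).
\end{align*}
The sums of functions are locally finite. \emph{Problem $N$} has potential $V_N$ and initial law $\mu_0^N\otimes\pi_N$, where $\pi_N\propto e^{-g_N}$.

We check \eqref{eq:hess}. The function $\Phi(|y|)-bB(y)$ is convex for $|b|\le1$. Hence the $n$th bracket has nonnegative Hessian outside the zone $\ell_n\le|x|\le11\ell_n$, and these zones are disjoint. For $\ell_n\le|x|\le2\ell_n$, its Hessian is a nonnegative rank-one matrix plus a term of size $O(L_n/\ell_n^2)$. For $|x|\ge2\ell_n$, its Hessian form at $(p,q)$ is
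\[
-a_n''B\,p^2-2a_n'B'\,pq+(\Phi''-a_nB'')\,q^2\ge-Cp^2/\ell_n^2,
\]
because the last coefficient is at least $1/2$ on the support of $B$. After multiplication by $H_n$, the Hessian is at least $-C_0L_n^2I$ in the zone, with $C_0$ absolute. Now \eqref{eq:param} gives \eqref{eq:hess}.

We next check Assumption~\ref{asm}. Here $F=(1-B)/3+\sum_{n\le N}F_n$, where
\[
F_n=H_n\big[\Phi(|y|-L_n\zeta(x/\ell_n))-\Phi(|y|-L_n)-a_n(x)B(y)\big].
\]
Each $F_n$ vanishes for $|x|\le\ell_n$. It is nonnegative, since where $a_nB\ne0$ the first term in the bracket is at least $1$ and the second is zero. Take $r_n^-=\ell_n/2$, $r_n^+=\ell_n$ and $D_n=CH_n$. We have $\sum_{j\ge n}m_j\le4m_n$ and $m_n\ge\ell_n^{-4}$, so we may take $p_n=Cm_n$. In particular, $\sum D_np_n$ and $\|\beta_2\|_\infty$ are bounded by absolute constants.

\subsection{Two flows, and no limit for the scheme}
Write $\sigma(t)=\int B\,d\nu_t$, where $\nu_t$ is the $y$-marginal.

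\begin{lemma}\label{lem:two}
There is an absolute $T>0$ such that the following holds. If $N$ is even or infinite, Problem $N$ has a flow with $\sigma(t)\ge t^2$ on $[0,T]$. If $N$ is odd or infinite, it has a flow with $\sigma(t)\le-t^2$ on $[0,T]$. These flows satisfy \eqref{eq:energy}.
\end{lemma}

\begin{proof}
We prove the first claim; the second follows by reversing the signs in the argument. Let $\K$ be the set of curves with $\sigma(t)\ge t^2$ on $[0,T]$. It is closed and convex, and it is nonempty if $T^2\le\max B$. By Lemma~\ref{lem:fixed}, it suffices to show that $\mathcal S(\K)\subset\K$.

Take $\nu\in\K$. The drift of $Y$ is an odd function of $y$ plus $e(t)B'(y)$, where
\[
e(t)=\frac13+\sum_{n\le N}H_n\,\E a_n(X_t).
\]
The definition of $m_n$ gives
\[
e(0)=\frac13+\sum_{j\le N}(-1)^jm_j\Big(\frac{H_j}2+\sum_{n<j}H_n\Big)=\frac13\Big(-\frac12\Big)^N,
\]
which is read as $0$ for $N=\infty$.

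Let $X^0$ solve \eqref{eq:X} with the terms $a_nB$ deleted from $F$. Since $\sigma a_n'\ge0$, comparison (F2) gives $X\ge X^0$. On the support of $a_n'$, the drift of $X^0$ is $-x$ and $|a_n''-xa_n'|\le C$. It\^o's formula and \eqref{eq:tail} therefore give
\[
|\E a_n(X_t^0)-\E a_n(X_0)|\le Cm_nt.
\]
Consider the event that $X_0$ lies in the $n$th packet and $\sup_{t\le T}|\sqrt2W_t|\le1$. It has probability at least $m_n/2$. On it, $X^0$ stays within $\ell_n/2$ of $(-1)^n8\ell_n$. Thus $\Delta=(X-X^0)/\ell_n\ge0$ satisfies
\[
\dot\Delta=-\Delta+L_n\sigma(t)/4\qquad\text{whenever }\Delta\le1/2.
\]
For $t\ge t_n/2$ the right side is at least $1/t_n$, by \eqref{eq:param}. Hence for $t\ge t_n$ we have $\Delta\ge1/2$ and $a_n(X_t)-a_n(X_t^0)\ge1/8$. It follows that
\[
e(t)\ge e(0)-Ct+\frac1{16}\sum_{n\le N,\ t_n\le t}2^{-n}\ge\frac{t^{1/4}}{32}-Ct.
\]
For the last inequality, keep the first term of the sum. If the sum is empty, use $e(0)=2^{-N}/3\ge t^{1/4}/3$.

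By It\^o's formula,
\[
\frac d{dt}\E B(Y_t)=\E\,O_t(Y_t)+e(t)\,\E B'(Y_t)^2,
\]
where $O_t$ is odd and bounded by an absolute constant. Here we use that $g_N=y^2/2+\Phi(|y|)$ on $[-3,3]$. We have $\int O_t\,d\pi_N=0$ and $\int B'^2\,d\pi_N\ge c$. Compare $Y$ with the stationary diffusion with drift $-g_N'$. Girsanov's theorem and Pinsker's inequality show that the law of $Y_t$ is within $C\sqrt t$ of $\pi_N$ in total variation. For a small absolute $T$, we conclude that
\[
\frac d{dt}\E B(Y_t)\ge ct^{1/4}-C\sqrt t\ge2t\qquad\text{on }[0,T].
\]
Since $\E B(Y_0)=0$, this gives $\mathcal S(\nu)\in\K$.
\end{proof}

At a fixed step size, the scheme does not feel sufficiently steep sites, because their packets jump back toward the origin in the first step. The next lemma, proved in Sec.~\ref{pf:stab}, makes this precise.

\begin{lemma}\label{lem:stab}
Fix $N<\infty$, the first $N$ parameters, $h>0$ and $k\ge0$. As $L_{N+1}\to\infty$, the $k$th iterate of \eqref{eq:scheme} for Problem $\infty$ converges in $W_2$ to the $k$th iterate for Problem $N$. The convergence is uniform over all choices of the remaining parameters that satisfy \eqref{eq:param}.
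\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(b)]
Lemma~\ref{lem:two} gives two flows for Problem $\infty$, whatever the parameters are. We choose the parameters inductively so that the scheme diverges.

Suppose the first $N$ are fixed. The gradient of $V_N$ has linear growth. By Theorem~\ref{thm:growth}(a), whose proof does not use this section, the scheme for Problem $N$ converges to its only flow. By Lemma~\ref{lem:two}, there is therefore $h_N<1/N$ such that
\begin{equation}\label{eq:alt}
(-1)^N\int B\,d\rho_2^{h_N}(T)>T^2/2
\end{equation}
for Problem $N$. By Lemma~\ref{lem:stab}, we can take $L_{N+1}$ so large that \eqref{eq:alt} also holds for Problem $\infty$, however the later parameters are chosen. The resulting Problem $\infty$ satisfies \eqref{eq:alt} for every $N$, so $\rho^h(T)$ has no limit.
\end{proof}

\section{MFVI: The PDE and SDE Without Convexity}\label{sec:growth}

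Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\omega(r^2)\le C\omega(r)$ for $r\ge2$. Put
\[
G(r)=(1+r)\,\omega(r).
\]
Then $\omega$ grows at most like a power of $\log r$, and $G(2r)\le CG(r)$. Splitting the integral at the points $\exp(2^n)$ shows that
\begin{equation}\label{eq:test}
\int_2^\infty\frac{dr}{G(r)\sqrt{\log r}}=\infty
\quad\Longleftrightarrow\quad
\sum_n\frac{2^{n/2}}{\omega(\exp(2^n))}=\infty.
\end{equation}

\begin{theorem}\label{thm:growth}
Consider potentials with $|\nabla V(\theta)|\le CG(|\theta|)$ for some $C$.
\begin{enumerate}
\item[(a)] Suppose the integral in \eqref{eq:test} diverges. For every $d$, $T$ and admissible $\rho^0$, exactly one flow $\rho$ on $[0,T]$ starts from $\rho^0$. As $h\downarrow0$, $\rho^h(t)\rightharpoonup\rho(t)$ weakly in $L^1(\R^d)$ for every $t$.
\item[(b)] Suppose the integral converges. There is such a potential on $\R^2$, smooth and with $V\ge|\theta|^2/2$, and an admissible Gaussian mixture $\rho^0$ from which a continuum of flows on $[0,1/100]$ start. All of them satisfy \eqref{eq:energy}.
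\end{enumerate}
\end{theorem}

In (b) we have $|\nabla V|\le C(1+V)$, so the hypotheses of \cite[Theorem 5.1]{jko} hold for the same data.

\subsection{Uniqueness below the threshold}
Let $\rho,\tilde\rho$ be two flows. Write $d_H^2(\mu,\tilde\mu)=\int(\sqrt{d\mu}-\sqrt{d\tilde\mu})^2$ and
\[
\delta(t)=\sum_id_H^2(\rho_i(t),\tilde\rho_i(t)).
\]
By (F1), the quantile functions $Q_i,\tilde Q_i$ of the marginals lie in $H^1(0,T;L^2(0,1))$. Therefore
\[
Z=\max_i\sup_{t\le T}\big(|Q_i(t)|\vee|\tilde Q_i(t)|\big)
\]
is a square-integrable random variable on $(0,1)$. It dominates the tails of all the marginals at all times. The following estimate is proved in Sec.~\ref{pf:hell}.

\begin{lemma}\label{lem:hell}
There is $C$ such that, for all $R\ge2$ and $0\le s\le t\le T$,
\[
\delta(t)\le\big(\delta(s)+C/R\big)\exp\big(CM(R)(t-s)\big),\qquad M(R):=\E\,G(Z\wedge R)^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(a)]
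Put $R_n=\exp(2^n)$ and $\omega_n=\omega(R_n)$. Define
\[
w_0=\E(1+Z)^2,\qquad w_j=\E\big[(1+Z\wedge R_j)^2;\ Z>R_{j-1}\big]\quad(j\ge1).
\]
Since $R_{j+1}=R_j^2$, we have $\sum w_j\le C\,\E(1+Z)^2<\infty$. Moreover,
\[
M(R_n)\le M_n:=\sum_{j\le n}w_j\omega_j^2.
\]
We claim that the numbers $\tau_n=2^n/M_n$ have an infinite sum. Suppose not. Divide the indices into consecutive blocks, starting a block at $0$ and at each $n$ with $M_n\ge\frac32M_{n-1}$. Within a block $I$ we have $\tau_n\ge\frac43\tau_{n-1}$, so $I$ is finite. Let $j=\min I$, $w(I)=\sum_{l\in I}w_l$ and $M_{-1}=0$. For $n\in I$,
\[
M_n\le M_{j-1}+w(I)\omega_n^2\le\tfrac23M_n+w(I)\omega_n^2.
\]
Together with the geometric growth of $\tau_n$ in $I$, this gives
\[
\sum_{n\in I}\frac{2^{n/2}}{\omega_n}\le\sum_{n\in I}\sqrt{3w(I)\tau_n}\le C\Big(w(I)\sum_{n\in I}\tau_n\Big)^{1/2}.
\]
Summing over the blocks by Cauchy--Schwarz contradicts \eqref{eq:test}. This proves the claim.

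Now suppose $\rho(0)=\tilde\rho(0)$. Lemma~\ref{lem:hell} with $R=R_{n+1}$ gives $c>0$ and $n_0$ such that, for $n\ge n_0$,
\[
\delta(s)\le1/R_{n+1}\quad\Longrightarrow\quad\delta\le1/R_n\ \text{ on }[s,s+c\tau_{n+1}]\cap[0,T].
\]
Start from $\delta(0)=0$ at an arbitrary level $N$ and descend to level $n$. This shows that $\delta(t)\le1/R_n$ for $t\le c\sum_{j=n+1}^N\tau_j$. Letting $N\to\infty$ and then $n\to\infty$ gives $\delta\equiv0$.

Sec.~\ref{pf:scheme} shows that every sequence $h\downarrow0$ has a subsequence along which the scheme converges, in the stated sense, to a flow. Existence follows, and uniqueness gives convergence of the whole family.
\end{proof}

\subsection{Non-uniqueness above the threshold}
The proof above allows a discrepancy to grow from $1/R_{n+1}$ to $1/R_n$ in time of order $\tau_n$. We now build a potential that realizes this kind of growth at every scale. A narrow well at $x=\pm R_n$ is coupled to the mode $\sin(k_ny)$, and the pair amplifies asymmetries at a rate of order $k_n^2$. A second coupling, through $\sin y$, lets each well start the one below it.

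\begin{proposition}\label{prop:cascade}
Let $R_1\ge300$, $R_{n+1}\ge2R_n$, $k_1\ge4$ and $k_{n+1}\ge2k_n$. Let $\mu_0$ be even, with $\KL(\mu_0\|\gamma)<\infty$. Take $0<m_n\le\mu_0([R_n-1,R_n+1])$, and put $p_n=\mu_0(|x|\ge3R_n/4)+2e^{-R_n^2/3}$. Suppose
\begin{equation}\label{eq:cascade}
R_n+k_n^2\le\frac C{\sqrt{m_n}},\qquad\sum_n\frac{k_n^2p_n}{\sqrt{m_n}}<\infty,\qquad\sum_n\frac{\log(1/m_{n+1})}{k_n^2}<\infty.
\end{equation}
Then there is a smooth $F\ge0$ with
\begin{equation}\label{eq:gradF}
|\nabla F(x,y)|\le C\sum_{n:\,R_n-4<|x|}\frac{k_n}{\sqrt{m_n}}
\end{equation}
such that $V=|\theta|^2/2+F$ has a continuum of flows on $[0,1/100]$ that start from $\mu_0\otimes\gamma$ and satisfy \eqref{eq:energy}.
\end{proposition}

To construct $F$, put $T=1/100$, $\varepsilon_n=\sqrt{m_n}$ and $A_n=K/\varepsilon_n$, where $K\ge1$ is chosen later. Take smooth functions $\chi,\chi_+$ with values in $[0,1]$ as follows: $\chi=1$ on $[-2,2]$, $\chi=0$ off $[-3,3]$, $\chi_+=0$ on $(-\infty,-4]$, and $\chi_+=1$ on $[-3,\infty)$. Define
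\begin{align*}
a_n(x)&=\alpha(k_n(x-R_n))-\alpha(k_n(-x-R_n)),\qquad B_n(y)=\sin y+\sin(k_ny),\\
u_n(s)&=\chi(s)\big(k_n^2s^2/2-R_ns-s^2/2\big)+(2A_n+4R_n)\chi_+(s),\\
F(x,y)&=\sum_n\big[u_n(|x|-R_n)-A_na_n(x)B_n(y)\big].
\end{align*}
Each summand is nonnegative. The first condition in \eqref{eq:cascade} gives \eqref{eq:gradF}. The first two give Assumption~\ref{asm}, with $g=y^2/2$, $r_n^-=3R_n/4$, $r_n^+=R_n-4$ and $D_n=CA_nk_n^2$.

The even function $U(x)=x^2/2+\sum_nu_n(|x|-R_n)$ satisfies $U'(x)=k_n^2(x-R_n)$ for $|x-R_n|\le2$. With
\[
\sigma_n(t)=\int B_n\,d\nu_t,\qquad e_n(t)=A_n\,\E a_n(X_t),
\]
the drifts in \eqref{eq:X} and \eqref{eq:Y} are
\[
-U'(x)+\sum_nA_n\sigma_n(t)a_n'(x)\qquad\text{and}\qquad-y+\sum_ne_n(t)B_n'(y).
\]
The next two lemmas describe how each coordinate responds to the other. They are proved in Secs.~\ref{pf:x} and~\ref{pf:y}. Their constants $c_1,c_2,\eta>0$ are universal.

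\begin{lemma}\label{lem:x}
Suppose $\sigma_l\ge0$ on $[0,T]$ for all $l$. Then $0\le e_n\le A_np_n$, and for $t\ge2/k_n$,
\[
e_n(t)\ge c_1\min\Big(K\varepsilon_n,\ K^2\min_{[t-k_n^{-2},\,t]}\sigma_n\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:y}
Let $e_l\ge0$ be any measurable functions with $\sum_lk_l^2\|e_l\|_\infty\le\eta$. Let $Y$ start from $\gamma$ and have drift $-y+\sum_le_lB_l'$. Then
\[
\E B_n(Y_t)\ge c_2\,I_n[e](t),\qquad
I_n[e](t):=\int_0^te_{n+1}\,ds+k_n^2\int_{(t-k_n^{-2})_+}^te_n\,ds.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
Choose $K$ with $c_1K\ge1$ and $c_1c_2K^2\ge2$. Discard finitely many indices from the definition of $F$, so that $\sum A_np_nk_n^2\le\eta$. By \eqref{eq:cascade}, the numbers
\[
d_n=\frac2{k_n}+\frac2{k_n^2}\log_2\frac{k_n}{\varepsilon_{n+1}}
\]
are summable. Fix $t_*\in[0,T)$. Put $t_n=t_*+\sum_{j\ge n}d_j$ and $s_n=t_{n+1}+2/k_n$, and define
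\[
\underline e_n(t)=\mathbf 1_{\{t\ge s_n\}}\min\Big(\varepsilon_n,\ \frac{\varepsilon_{n+1}}{k_n}\,2^{k_n^2(t-s_n)/2}\Big).
\]
This function is nondecreasing and equals $\varepsilon_n$ for $t\ge t_n$. We claim that
\begin{equation}\label{eq:sub}
2I_n[\underline e](u)\ge\underline e_n(t)\qquad\text{for }t\ge s_n,\quad u\in[t-k_n^{-2},t].
\end{equation}
If $t\le s_n+2k_n^{-2}$, the first term of $I_n$ is at least $\varepsilon_{n+1}/k_n\ge\underline e_n(t)/2$. Otherwise the second term is at least $\underline e_n(t-2k_n^{-2})\ge\underline e_n(t)/2$. This proves \eqref{eq:sub}.

Let $\K$ be the set of curves such that, for every $n$,
\[
\sigma_n=0\text{ on }[0,t_*],\qquad\sigma_n\ge c_2I_n[\underline e]\text{ on }[0,T].
\]
It is closed and convex. It is nonempty by Lemma~\ref{lem:y} applied to $\underline e$, since $\varepsilon_n\le A_np_n$.

Take $\nu\in\K$. On $[0,t_*]$ the law of $X$ is even, so all $e_n$ vanish and $Y$ has law $\gamma$. Lemma~\ref{lem:x} and \eqref{eq:sub} give $e_n\ge\underline e_n$ on $[0,T]$. Lemma~\ref{lem:y} then gives $\mathcal S(\nu)\in\K$.

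By Lemma~\ref{lem:fixed}, there is a flow whose $y$-marginal lies in $\K$. All its $\sigma_n$ vanish up to time $t_*$. For each $t>t_*$ we have $\sigma_n(t)>0$ for large $n$, because $t_{n+1}\downarrow t_*$. Different values of $t_*$ thus give different flows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}(b)]
For all sufficiently large $n$, put
\[
R_n=\exp(16^n),\qquad w_n=\frac{4^n}{\omega(R_n)},\qquad m_n=\frac{w_n}{R_n^2},\qquad k_n^2=4^n\omega(R_n).
\]
By \eqref{eq:test}, $\sum w_n<\infty$. Let $\mu_0$ give weight $2m_n$ to each of $N(R_n,1)$ and $N(-R_n,1)$, and the remaining weight to $N(0,1)$. It has a bounded density and a finite second moment, and $\mu_0([R_n-1,R_n+1])\ge m_n$.

We have $p_n\le Cm_n$, and $k_n$ and $1/w_n$ are bounded by powers of $\log R_n$. The first two conditions in \eqref{eq:cascade} follow. The third holds because
\[
k_n^{-2}\log(1/m_{n+1})\le C\,16^nk_n^{-2}=Cw_n.
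\]
Finally, $k_n/\sqrt{m_n}=R_n\omega(R_n)$. So \eqref{eq:gradF} gives $|\nabla V(\theta)|\le CG(|\theta|)$, and Proposition~\ref{prop:cascade} completes the proof.
\end{proof}

If faster growth is allowed, the initial law need not have heavy tails.

\begin{cor}\label{cor:gauss}
For the standard Gaussian prior on $\R^2$, there is a smooth likelihood with values in $(0,1]$ for which a continuum of flows start from the prior. All of them satisfy \eqref{eq:energy}.
\end{cor}

\begin{proof}
Apply Proposition~\ref{prop:cascade} with $\mu_0=\gamma$, $R_n=2^{n+8}$, $k_n=R_n^2$ and $m_n=e^{-R_n^2/2}$. Here $p_n\le4e^{-9R_n^2/32}$ and $9/32>1/4$, while $k_n^{-2}\log(1/m_{n+1})=2R_n^{-2}$. Hence \eqref{eq:cascade} holds. The likelihood is $e^{-F}$.
\end{proof}

\begin{remark}
In every example, the different flows come from strong solutions of \eqref{eq:sde} with the same initial value and the same Brownian motions. The two equivalences concern uniqueness. We make no claim about the scheme in Theorem~\ref{thm:curv}(a) or Theorem~\ref{thm:growth}(b). Since $J$ need not be semiconvex, gradient flows are understood in the sense of \eqref{eq:vel} and \eqref{eq:energy}; we do not assert that $-v$ lies in the Fr\'echet subdifferential of $J$.
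\end{remark}

\appendix

\section{Background Material}\label{app:back}

All measures and processes in this section live on $\R$.

\textbf{(F1) Quantiles and velocities} \cite[Chapters 6 and 8]{ags}. The map from a measure to its quantile function $Q$ is an isometry from $W_2$ into $L^2(0,1)$. A narrowly continuous curve with finite initial second moment is $AC^2$ if and only if $\partial_t\mu+\partial_x(v\mu)=0$ for some $v\in L^2(d\mu_t\,dt)$. In that case $\partial_tQ=v\circ Q$ for a.e.\ $t$.

\textbf{(F2) Comparison.} Consider two scalar SDEs with the same additive noise and locally Lipschitz drifts. If the initial values and the drifts are ordered, then so are the solutions. After subtracting the noise, this is the comparison theorem for ODEs.

\textbf{(F3) Superposition} \cite[Theorem 2.5]{tre}. Let $\mu$ be a narrowly continuous probability solution of $\partial_t\mu=-\partial_x(b\mu)+\partial_x^2\mu$ with $b\in L^1(d\mu_t\,dt)$. Then $\mu$ is the curve of laws of a weak solution of $dX=b(t,X)\,dt+\sqrt2\,dW$.

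\textbf{(F4) Entropy balance} \cite{fol,ccgl}. Let $g$ be smooth with $g''\ge1$, and let $\pi\propto e^{-g}$. Suppose that $dY=(-g'(Y)+\beta(t,Y))\,dt+\sqrt2\,dW$, where $\beta$ is locally bounded and locally Lipschitz in space, uniformly in time. Write $\nu_t$ for the law of $Y_t$. If $\KL(\nu_0\|\pi)<\infty$ and $\E\int_0^T\beta^2\,dt<\infty$, then $\nu$ is $AC^2$, and its velocity $v$ satisfies
\[
\KL(\nu_t\|\pi)-\KL(\nu_0\|\pi)=\int_0^t\!\!\int(\beta-v)\,v\,d\nu_s\,ds.
\]
Indeed, the cited time-reversal theorem says that the reversed process has the same form, with some $\beta^*\in L^2$ in place of $\beta$, and that $2v=\beta-\beta^*$. Computing the entropy relative to the stationary process in both time directions gives
\[
\KL(\nu_0\|\pi)+\tfrac14\E\int_0^t\beta^2\,ds=\KL(\nu_t\|\pi)+\tfrac14\E\int_0^t(\beta^*)^2\,ds,
\]
which is the stated identity.

\section{Proofs}\label{app:proofs}

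\subsection{Proof of Lemma~\ref{lem:fixed}}\label{pf:fixed}
\emph{Tail bound.} Let $X^*$ be the first $r_n^+$ for which $|X_0|<r_n^-$ and $2\sup_{t\le T}|\sqrt2W_t|<r_n^+-r_n^-$. The drift points inward on $r_n^-\le|x|\le r_n^+$, so such a noise path cannot carry $X$ across this set. Hence $\sup_t|X_t|\le X^*$ for every $\nu$. The Gaussian maximal inequality gives $\mathbb P(X^*>r_n^+)\le p_n$. This proves \eqref{eq:tail}, non-explosion, and $\E D(X^*)<\infty$.

It follows that $\mu_0\otimes\pi$ is admissible. It also follows that $\beta_2$ is bounded and Lipschitz in $y$, uniformly in $\nu$. Since $g'$ is monotone, \eqref{eq:Y} has a unique strong solution.

\emph{Fixed point.} Let $\nu^j\to\nu$. The drifts $\beta_1^j$ converge pointwise, and on $[-X^*,X^*]$ they are uniformly bounded and Lipschitz. By Gronwall's inequality, $X^j\to X$ uniformly, almost surely. By dominated convergence, $\beta_2^j\to\beta_2$ pointwise. Gronwall's inequality and the monotonicity of $g'$ then give $Y^j\to Y$. So $\mathcal S$ is continuous.

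By Girsanov's theorem, the path laws of $Y$ have uniformly bounded entropy relative to the stationary diffusion with drift $-g'$. They are therefore tight, and $\mathcal S$ has relatively compact range. Schauder's theorem gives a fixed point $\nu\in\K$. Let $\mu_t$ be the law of the corresponding $X_t$. The processes $X$ and $Y$ are independent and solve \eqref{eq:sde}, so $\mu\otimes\nu$ solves \eqref{eq:pde}.

\emph{Integrability.} By (F4), $\nu$ is $AC^2$; let $v_2$ be its velocity. The function $f(t,x)=\int F(x,y)\,d\nu_t(y)$ satisfies $\partial_tf=\int\partial_yF\,v_2\,d\nu_t$. Thus $\Psi=x^2/2+f\ge x^2/2$ obeys
\[
|\partial_t\Psi|+|\partial_x^2\Psi|\le1+D(|x|)\big(1+\|v_2(t)\|_{L^2(\nu_t)}\big).
\]
The drift of $\Psi(t,X_t)$ is $\partial_t\Psi+\partial_x^2\Psi-(\partial_x\Psi)^2$. Localization and Fatou's lemma give
\[
\sup_{t\le T}\E X_t^2+\E\int_0^T(\partial_x\Psi)^2\,dt<\infty.
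\]
So $\beta_1=x-\partial_x\Psi$ is square integrable. By (F4), $\mu$ is $AC^2$; let $v_1$ be its velocity. It\^o's formula for $(1+y^2)^{1/2}$ gives $\E\int_0^T|g'(Y_t)|\,dt<\infty$, because $g'(y)$ has the sign of $y$ for large $|y|$. Hence $\mu\otimes\nu$ is a flow.

\emph{Energy identity.} Test the continuity equation for $\mu$ with a bounded truncation of $f$ times a spatial cutoff. Remove the cutoff first and then the truncation. Since $v_1\partial_xf$ and $\partial_tf$ are integrable, dominated convergence gives
\[
\Big[\iint F\,d\mu_s\,d\nu_s\Big]_0^t=-\int_0^t\Big(\int\beta_1v_1\,d\mu_s+\int\beta_2v_2\,d\nu_s\Big)ds.
\]
Up to a constant, $J=\KL(\mu\|\gamma)+\KL(\nu\|\pi)+\iint F\,d\mu\,d\nu$. Adding the two identities from (F4) gives \eqref{eq:energy}. \qed

\subsection{Proof of Theorem~\ref{thm:curv}(a)}\label{pf:contr}
The potential is $\lambda$-convex for some $\lambda\in\R$. Fix a time at which $\nabla V\in L^1(\rho)$, $v_i\in L^2(\rho_i)$ and \eqref{eq:vel} holds. Then $\rho_i\in W^{1,1}(\R)$, so $\rho_i$ is bounded and has finite entropy. Translate so that $0$ is a median of every marginal.

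We first prove the integrability needed for the contraction argument. The function $\partial_iV-\lambda\theta_i$ is nondecreasing in $\theta_i$. Comparing its value at $\theta_i=0$ with its averages over the two half-lines shows that $\partial_iV(0,\cdot)\in L^1(\rho_{-i})$. Hence the right side of
\[
\theta_i\partial_iV(\theta)\ge\theta_i\partial_iV(0,\theta_{-i})+\lambda\theta_i^2
\]
is $\rho$-integrable. Testing \eqref{eq:vel} with $\theta_i\zeta(\theta_i/r)$ bounds $\int\zeta(\theta_i/r)\,\theta_i\partial_iV\,d\rho$ uniformly in $r$. By Fatou's lemma, $\theta_i\partial_iV\in L^1(\rho)$. Therefore $x\rho_i'\in L^1(\R)$. Also $J(\rho)<\infty$, because $V(\theta)\le V(0)+\theta\cdot\nabla V(\theta)-\lambda|\theta|^2/2$.

Let $\tilde\rho\in\Q$ have compact support and finite $J$. Let $\mathsf T_i$ be the bounded increasing map that sends $\rho_i$ to $\tilde\rho_i$. The change of variables formula and integration by parts give
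\[
\int\tilde\rho_i\log\tilde\rho_i-\int\rho_i\log\rho_i=-\int\log\mathsf T_i'\,d\rho_i\ge\int(1-\mathsf T_i')\,d\rho_i\ge\int(\mathsf T_i-x)\rho_i'\,dx.
\]
Add the integrated $\lambda$-convexity inequality for $V$, in which Fubini's theorem is now justified. By \eqref{eq:vel},
\[
J(\tilde\rho)-J(\rho)\ge-\sum_i\langle\partial_tQ_i,\tilde Q_i-Q_i\rangle_{L^2(0,1)}+\frac\lambda2W_2^2(\rho,\tilde\rho).
\]
Conditioning on growing cubes extends this to all admissible $\tilde\rho$. For two flows, add the inequality to the one with their roles exchanged. The result is $\frac d{dt}W_2^2\le-2\lambda W_2^2$ for a.e.\ $t$, and uniqueness follows. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{pf:stab}
It suffices to treat an arbitrary sequence of parameter choices, indexed by $j$, along which $L_{N+1}\to\infty$. Write
\[
V_\infty=V_N+\Omega^j(y)+E^j(x,y),\qquad\Omega^j=\sum_{n>N}H_n\Phi(|y|-L_n),\qquad E^j=\sum_{n>N}F_n.
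\]
Both added terms are nonnegative. The first vanishes for $|y|\le L_{N+1}$, and the second for $|x|\le L_{N+1}$. The function $V_N-|\theta|^2/2$ is nonnegative and Lipschitz. The initial laws converge in $W_2$: we have $W_2^2(\mu_0^\infty,\mu_0^N)\le64\sum_{n>N}m_n\ell_n^2\le128/L_{N+1}$, and $\pi_\infty\to\pi_N$ by dominated convergence.

We use the following observation. Suppose that $\varrho^j\to\varrho$ in $W_2$, that $u^j\ge0$ converges uniformly to a Lipschitz function $u$, and that $P^j\ge0$ tends to zero locally uniformly. Let $\varrho_+^j$ minimize
\[
\mu\mapsto\frac{W_2^2(\mu,\varrho^j)}{2h}+\int\Big(\log\mu+\frac{x^2}4\Big)d\mu+\int\frac{x^2}4\,d\mu+\int u^j\,d\mu+\int P^j\,d\mu,
\]
and let $\varrho_+$ be the minimizer for the data $(\varrho,u,0)$. Then
\begin{equation}\label{eq:gamma}
W_2(\varrho_+^j,\varrho_+)\to0,\qquad\int P^j\,d\varrho_+^j\to0.
\end{equation}
To see this, use as competitors the laws $\varrho_+$ conditioned on compact intervals. They show that the upper limit of the minimal values is at most the limiting minimum. All five terms are bounded below, so the minimizers are tight. Each of the first four terms is lower semicontinuous along narrowly convergent subsequences, and the fifth is nonnegative. Hence $\varrho_+$ is the only limit point, each of the first four terms converges, and the fifth tends to zero. In particular the second moments converge, which proves \eqref{eq:gamma}.

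Moreover, $\varrho_+$ has full support. Otherwise, mixing in mass $\epsilon$ on an empty interval would change its objective by at most $\epsilon\log\epsilon+O(\epsilon)<0$.

Suppose now that the current iterates $(\mu^j,\nu^j)$ converge in $W_2$ to those of Problem $N$, and that the limiting $y$-marginal has full support. This holds initially. For the $x$-update, apply \eqref{eq:gamma} with $u^j=\int(V_N-|\theta|^2/2)\,d\nu^j$ and $P^j=\int E^j\,d\nu^j$. The term $\Omega^j$ only adds a constant. So the new marginals $\mu_+^j$ converge, and $\iint E^j\,d\mu_+^j\,d\nu^j\to0$.

For the $y$-update, $P^j=\Omega^j+\int E^j\,d\mu_+^j$. Fix $r\ge3$, and let $L_{N+1}\ge r+1$. For $n>N$ and $|y|\le r<|y'|<r+1$,
\[
F_n(x,y)\le\tfrac32H_n\Phi\big(|y|-L_n\zeta(x/\ell_n)\big)\le\tfrac32F_n(x,y').
\]
Therefore
\[
\sup_{|y|\le r}P^j(y)\le\frac{3\iint E^j\,d\mu_+^j\,d\nu^j}{2\,\nu^j(r<|y|<r+1)}\longrightarrow0.
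\]
So \eqref{eq:gamma} applies again, and induction on $k$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:hell}}\label{pf:hell}
Fix $i$, and let $b,\tilde b$ be the $i$th drifts of the two flows. We have $G(|\theta|)\le C\sum_jG(|\theta_j|)$, and the second moments are bounded. Hence $|b|,|\tilde b|\le CG(|x|)$. By (F3), there are path laws $P,\tilde P$ on $[s,T]$ with these drifts and with marginals $\rho_i,\tilde\rho_i$.

Let $\varsigma$ be the first time at which $|x|\ge R$. Take a smooth $\psi$ with values in $[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ off $(-1,1)$. Either generator, applied to $\psi(x/R)$, is bounded by $C\omega(R)\mathbf 1_{\{|x|\ge R/2\}}$. It\^o's formula and Chebyshev's inequality give
\[
P(\varsigma\le T)+\tilde P(\varsigma\le T)\le C\omega(R)/R^2\le C/R.
\]
The drifts are bounded before $\varsigma$. The stopped laws therefore have Girsanov densities $\Lambda,\tilde\Lambda$ relative to the stopped driftless process started from $(\rho_i(s)+\tilde\rho_i(s))/2$. Before $\varsigma$, the drift of $(\Lambda\tilde\Lambda)^{1/2}$ is
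\[
-\tfrac1{16}|b-\tilde b|^2(\Lambda\tilde\Lambda)^{1/2}.
\]
The squared Hellinger distance between the stopped laws is $2-2\E(\Lambda\tilde\Lambda)^{1/2}$, and $(\Lambda\tilde\Lambda)^{1/2}\le(\Lambda+\tilde\Lambda)/2$. Removing the stopping adds at most $P(\varsigma\le t)+\tilde P(\varsigma\le t)$. Passing to marginals does not increase $d_H$. Hence
\begin{equation}\label{eq:hstep}
\Big[d_H^2(\rho_i,\tilde\rho_i)\Big]_s^t\le\frac CR+\frac1{16}\int_s^t\!\!\int_{|x|\le R}|b-\tilde b|^2\,d(\rho_i+\tilde\rho_i)\,dr.
\end{equation}

For $|x|\le R$, split $\tilde b-b=\int\partial_iV(x,\cdot)\,d(\rho_{-i}-\tilde\rho_{-i})$ into the parts inside and outside the cube $[-R,R]^{d-1}$. We have $d_H^2(\rho_{-i},\tilde\rho_{-i})\le\delta$. By Cauchy--Schwarz, the square of the inner part is at most
\[
2\delta\int_{[-R,R]^{d-1}}|\partial_iV|^2\,d(\rho_{-i}+\tilde\rho_{-i})\le C\delta\,\big(G(|x|)^2+M(R)\big).
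\]
Outside the cube, $|\partial_iV|\le CG(\max_{j\ne i}|\theta_j|)$. Since $G(r)\le Cr^{3/2}$ for $r\ge2$, the outer part is at most
\[
C\sum_j\int_{|\theta_j|>R}G(|\theta_j|)\,d(\rho_j+\tilde\rho_j)\le CR^{-1/2}.
\]
Substituting in \eqref{eq:hstep} and summing over $i$ gives $\delta(t)\le\delta(s)+C/R+CM(R)\int_s^t\delta$. Gronwall's inequality completes the proof. \qed

\subsection{Limit points of the scheme in Theorem~\ref{thm:growth}(a)}\label{pf:scheme}
We follow \cite[Section 5]{jko}. Minimality in \eqref{eq:scheme} shows that $J$ decreases and that
\[
\sum_kW_2^2(\rho^{k-1},\rho^k)\le2h\big(J(\rho^0)-\inf J\big)\le Ch.
\]
Thus $W_2(\rho^h(s),\rho^h(t))\le C\sqrt{|t-s|+h}$, and the second moments are bounded on $[0,T]$. By the Arzel\`a--Ascoli argument, a subsequence converges narrowly for every $t$ to a curve $\rho$ in $\Q$. The discrete speeds are bounded in $L^2(0,T)$, so $\rho$ is $AC^2$. Since $V\ge0$, the entropies are bounded above. Together with the moment bound, this upgrades the convergence to weak convergence in $L^1$.

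Let $\rho^{k,i}$ be the product measure just after the $i$th update of cycle $k$. Take $\psi\in C_c^\infty(\R)$ and perturb the minimizer by the maps $x\mapsto x+\epsilon\psi'(x)$. The first-order condition and Taylor's formula give
\[
\Big|\int\psi\,d(\rho_i^k-\rho_i^{k-1})-h\int\big(\psi''(\theta_i)-\psi'(\theta_i)\partial_iV\big)\,d\rho^{k,i}\Big|\le\tfrac12\|\psi''\|_\infty W_2^2(\rho_i^{k-1},\rho_i^k).
\]
The errors sum to $O(h)$, and $W_2(\rho^{k,i},\rho^k)\le C\sqrt h$. The function $\nabla V$ is continuous and is $o(|\theta|^2)$, hence uniformly integrable. Summing over $k$ and passing to the limit shows that $\rho$ is a flow. \qed

\subsection{Proof of Lemma~\ref{lem:x}}\label{pf:x}
Let $X^0$ have drift $-U'$, with the same initial value and noise as $X$. Its law is even, and $X\ge X^0$ by (F2). So $\E a_n(X_t)=\E[a_n(X_t)-a_n(X_t^0)]\ge0$. The upper bound on $e_n$ follows from \eqref{eq:tail}.

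Drop the index from $k_n$ and $R_n$. Put $s=t-k^{-2}\ge1/k$ and $\vartheta=\min(1,A_n\min_{[s,t]}\sigma_n)$. Condition on $|X_0-R|\le1$. Until it leaves $[-2,2]$, the process $X^0-R$ agrees with the Ornstein--Uhlenbeck process $O$ with drift $-k^2O$. Since $O_u^2-2u$ is a supermartingale, it leaves by time $T$ with probability at most $(1+2T)/4$. Also $\E(kO_s)^2\le k^2e^{-2k}+1\le2$. Removing the conditioning gives
\[
\mathbb P\big(k|X_s^0-R|\le4\big)\ge m_n/2.
\]

Let $X^1$ equal $X^0$ up to time $s$ and have drift $-U'+\vartheta a_n'$ afterwards. Then $X\ge X^1\ge X^0$ on $[s,t]$. For $j=0,1$ and $r\in[0,1]$, put $\xi_r^j=k(X^j_{s+r/k^2}-R)$. While $|\xi^j|\le8$,
\[
d\xi^j=\big(-\xi^j+j\vartheta\alpha'(\xi^j)\big)\,dr+\sqrt2\,d\widetilde W
\]
for a standard Brownian motion $\widetilde W$. Consider the event that $|\xi^0|\le5$ on $[0,1]$ and $|\xi^0|\le1/2$ on $[1/2,1]$. Given any starting point in $[-4,4]$, its probability is at least a universal $c>0$.

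On this event, $\Delta=\xi^1-\xi^0$ solves $\dot\Delta=-\Delta+\vartheta\alpha'(\xi^1)$, so $0\le\Delta\le1/4$. Hence $\alpha'(\xi^1)=1/4$ on $[1/2,1]$, and
\[
a_n(X_t^1)-a_n(X_t^0)=\Delta_1/4\ge\vartheta(1-e^{-1/2})/16.
\]
Thus $e_n(t)\ge c_1A_nm_n\vartheta$. Since $A_nm_n=K\varepsilon_n$ and $A_n^2m_n=K^2$, this is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:y}}\label{pf:y}
Let $P_r$ be the Ornstein--Uhlenbeck semigroup, so that
\[
P_re^{i\xi y}=\exp\big(i\xi e^{-r}y-\xi^2(1-e^{-2r})/2\big).
\]
With $\beta=\sum_le_lB_l'$, It\^o's formula gives, for trigonometric polynomials $f$,
\begin{equation}\label{eq:duhamel}
\E f(Y_t)=\int f\,d\gamma+\int_0^t\E\big[(P_{t-s}f)'(Y_s)\,\beta(s,Y_s)\big]\,ds.
\end{equation}

We first estimate $\phi_t(\xi)=\E e^{i\xi Y_t}$. Assume $\eta\le1$. Suppose that $|\phi_s(\xi)|\le C(1+|\xi|)^{-j}$ for all $s$ and $\xi$, where $j\in\{0,1\}$. Expanding the cosines in $\beta$ gives, for $r\le T$,
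\[
\big|\E[e^{i\xi e^{-r}Y_s}\beta(s,Y_s)]\big|\le C(1+|\xi|)^{-j}\sum_le_l(s)k_l^{1+j}\le C\eta(1+|\xi|)^{-j}.
\]
Also $1-e^{-2r}\ge r$ and $\int_0^T|\xi|e^{-\xi^2r/2}\,dr\le C/(1+|\xi|)$. So \eqref{eq:duhamel} gives $|\phi_t(\xi)-e^{-\xi^2/2}|\le C\eta(1+|\xi|)^{-j-1}$. Applying this with $j=0$ and then with $j=1$ yields
\begin{equation}\label{eq:fourier}
|\phi_t(\xi)-e^{-\xi^2/2}|\le C\eta(1+|\xi|)^{-2}.
\end{equation}

For $k,k'\in\{1,k_1,k_2,\dots\}$ and $r=t-s$, define
\begin{align*}
\Gamma(k,k')&=\E\big[(P_r\sin(k\,\cdot))'(Y_s)\,k'\cos(k'Y_s)\big]\\
&=\tfrac12kk'e^{-r}e^{-k^2(1-e^{-2r})/2}\operatorname{Re}\big[\phi_s(ke^{-r}-k')+\phi_s(ke^{-r}+k')\big].
\end{align*}
The Gaussian term in \eqref{eq:fourier} contributes a positive amount to $\Gamma$. For small $\eta$, we obtain the following bounds.
\begin{itemize}
\item If $k\ne k'$, then $|ke^{-r}\pm k'|\ge\max(k,k')/3$, so $\Gamma\ge-C\eta$.
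\item If $k=k'$ and $k(1-e^{-r})>1$, then $k^2(1-e^{-2r})\ge k$. So $\Gamma\ge-C\eta k^2e^{-k/2}\ge-C\eta$.
\item If $k=k'$ and $k(1-e^{-r})\le1$, the real part of the bracket is at least $1/2$. So $\Gamma\ge0$, and $\Gamma\ge ck^2$ when $r\le k^{-2}$. In particular, $\Gamma(1,1)\ge c$ for all $r\le T$.
\end{itemize}
By \eqref{eq:duhamel},
\[
\E B_n(Y_t)=\sum_l\int_0^te_l(s)\big[\Gamma(1,1)+\Gamma(1,k_l)+\Gamma(k_n,1)+\Gamma(k_n,k_l)\big]\,ds.
\]
For a small universal $\eta$, each bracket is at least $c/2$. It is at least $ck_n^2$ when $l=n$ and $t-s\le k_n^{-2}$. Keeping only the terms $l=n$ and $l=n+1$ proves the lemma. \qed

\end{document}
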